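# Superquantile Risk Envelopes from Finitely Many Risk Identifiers: Sharp Rates and Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual methods of risk minimization replace a risk envelope by the convex hull of a few risk identifiers. We determine what this costs on a nonatomic probability space, with identifiers taken at continuously distributed random variables. For the second-order superquantile at a fixed level $\alpha\in(0,1)$, the worst-case $\mathcal L^2$ error in approximating an element of the envelope by an average of $k$ such identifiers is asymptotic to $\alpha^{3/2}/(\sqrt{12}(1-\alpha)^2k^2)$. Arbitrary convex weights improve only the constant, by an explicit factor between $1/\sqrt2$ and $1$. For superquantiles of order $j$ at such a level, the error has exact order $k^{-j}$. For every mixed superquantile with an $L$-Lipschitz risk profile, it is at most $L/(\sqrt{12}k^2)$, which is best possible for each $k$. The first constant also governs the worst-case optimality gap left by the best $k$ sorting cuts in superquantile regression, in the limit of many equally weighted observations and with no bound on the number of explanatory variables.

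**Keywords:** second-order superquantiles, mixed superquantiles, risk envelopes, risk identifiers, approximate Carathéodory theorem, complete mixability, superquantile regression

## 1 Introduction

Rockafellar and Royset [13] worked out the duality theory of second-order superquantiles and proposed it as a basis for cutting-plane and bundle methods. Such methods hold finitely many risk identifiers, and their lower bounds come from convex combinations of these. This paper determines how accurately the elements of the risk envelope can be recovered in that way.

Some background is needed to state the question. For a loss $X$ with quantile function $q_X$, the superquantile (CVaR) and the second-order superquantile at level $\alpha$ are

$$\bar q_X(\alpha)=\frac1{1-\alpha}\int_\alpha^1q_X(\beta)\,d\beta,\qquad \bar{\bar q}_X(\alpha)=\frac1{1-\alpha}\int_\alpha^1\bar q_X(\beta)\,d\beta .$$

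Averaging $j$ times gives the superquantile of order $j$. The second-order superquantile equals $\int_0^1q_X\varphi$ for the risk profile

$$\varphi(\beta)=\frac1{1-\alpha}\max\Big\{0,\ \log\frac{1-\alpha}{1-\beta}\Big\}.\tag{1}$$

It is also the maximum of $E[XQ]$ over a risk envelope $\mathcal Q$, and the maximizers are the risk identifiers at $X$.

The envelope is described in [13, Corollary 3.2] by an integral over a continuum of first-order envelopes. In contrast, the identifier at an $X$ with continuous distribution function $F_X$ is simply $\varphi(F_X(X))$ [13, Corollary 3.9]. We call these identifiers *tie-free*. Some restriction of this kind is needed, because every element of $\mathcal Q$ is an identifier at $X=0$.

Can the integral be replaced by a short sum of tie-free identifiers? Let $d_k$ be the worst-case $\mathcal L^2$ error in approximating an element of $\mathcal Q$ by a convex combination of $k$ of them, and let $d_k^=$ be the error when the weights are equal. Our main result is that, on a nonatomic space and for fixed $\alpha\in(0,1)$,

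$$\lim_{k\to\infty}k^2d_k^==A_\alpha:=\frac{\alpha^{3/2}}{\sqrt{12}\,(1-\alpha)^2},\qquad \lim_{k\to\infty}k^2d_k=A_\alpha\sqrt{\frac{1+3r}{(1+r)^3}},\qquad r=\sqrt{1-\alpha}.\tag{2}$$

Thus no finite $k$ suffices, and accuracy $\varepsilon$ takes on the order of $\varepsilon^{-1/2}$ identifiers. First-order superquantiles take on the order of $\varepsilon^{-1}$.

Two lines of earlier work bear on this. Maurey's lemma [10] gives the rate $k^{-1/2}$ for every bounded set in a Hilbert space, and that rate is optimal for general sets [9]. Closer to our subject is the theory of sums with given marginals. Mao and Wang [8] showed that averages of $k$ dependent copies of a distribution asymptotically fill out the set below it in convex order. Stratified sampling, a standard device in that theory, gives the rate $1/k$ for bounded distributions. For the uniform distribution, Mao, Wang and Wang [7] proved that three copies suffice exactly; see [3] for two copies. Approximation of a constant is the subject of complete mixability [16, 12] and of the convex-order bounds in [2]. We know of no earlier determination of the rate, or of the constant, for the whole envelope of a second-order superquantile.

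Our main tool is an exchange argument showing that, with $k$ summands, the quantile function of the error can be made $k^2$ times flatter than the profile. Improvement by local exchanges is familiar from the rearrangement algorithm [11]. Here it is combined with the inequalities that define the envelope. We also use the theorem of [7] and a finite version of the description of extreme points in [6, 1]. The lower bounds adapt the principle that nonnegative summands are least variable when mutually exclusive [4].

Section 2 sets up the framework and proves the lower bounds. Section 3 gives the matching upper bounds, first for mixed superquantiles and then for superquantiles of each order. Section 4 treats regression. Supporting lemmas are in the appendix.

## 2 Approximation Framework

Let $(\Omega,\mathcal F,\mathbb P)$ be nonatomic. We write $U$ for a uniform random variable on $(0,1)$, and set $V=U-\frac12$ and $x_+=\max\{0,x\}$. For laws $G,H$ with finite means, the convex order $G\preceq H$ means that $\int g\,dG\le\int g\,dH$ for all convex $g$. Equivalently,

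$$\int_0^tq_G\ \ge\ \int_0^tq_H\quad\text{for all }t\in[0,1],\text{ with equality at }t=1 .$$

The same symbol is used for random variables.

For a law $H$ with finite second moment, let $\mathcal E(H)$ be the set of random variables with law $H$, and let $\mathcal Q(H)$ be the set of those whose law is $\preceq H$. We use two classical facts [15, 5]. Each element of $\mathcal E(H)$ equals $q_H(U)$ for some uniform $U$ on $\Omega$. The set $\mathcal Q(H)$ is the closed convex hull of $\mathcal E(H)$ in $\mathcal L^2$, with support function $X\mapsto\int_0^1q_Xq_H$.

A weighting measure $\lambda$, that is, a probability measure on $[0,1)$, defines the mixed superquantile

$$\mathcal R(X)=\int\bar q_X\,d\lambda=\int_0^1q_X\varphi,\qquad \varphi(\beta)=\int_{[0,\beta)}\frac{d\lambda(\gamma)}{1-\gamma}.$$

The profile $\varphi$ is nonnegative and nondecreasing, and we assume that it is square integrable. If $F$ is the law of $\varphi(U)$, then $\mathcal Q(F)$ is the risk envelope and $\mathcal E(F)$ is the set of tie-free identifiers.

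Put $\Phi(t)=\int_0^t\varphi$ and $m_t=\Phi(t)/t$. For a set $I\subset(0,1)$ of length $|I|>0$, let $F_I$ be the law of $\varphi(U)$ given $U\in I$. Subintervals of $(0,1)$ are taken open, and partitions ignore endpoints.

**2.1 Definition** (approximation errors). *Let*

$$d_k(H)=\sup_{Q\in\mathcal Q(H)}\ \inf\Big\{\Big\|Q-\sum_{i=1}^kw_iQ_i\Big\|_2\ \Big|\ Q_i\in\mathcal E(H),\ w_i\ge0,\ \sum_{i=1}^k w_i=1\Big\}.$$

*Define $d_k^=(H)$ in the same way with all $w_i=1/k$. The argument is omitted when $H=F$.*

Upper bounds are most easily proved for laws. A *plan* for a pair $G\preceq H$ is a joint law of $(Z,Y_1,\dots,Y_k)$ in which $Z$ has law $G$ and the laws of the $Y_i$ average to $H$. Its *error* is

$$W=\frac1k\sum_{i=1}^kY_i-Z,$$

which has mean zero. A mixture of plans is a plan for the corresponding mixture of pairs. The law $H$ is *$k$-mixable* if it has a plan with $Z$ constant and $W=0$.

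**2.2 Proposition** (two reductions).

(i) *Replacing $H$ by $H'$ changes each of $d_k(H)$ and $d_k^=(H)$ by at most $2\|q_H-q_{H'}\|_2$.*

(ii) *The finitely valued $Q$ are dense in $\mathcal Q(H)$. Given such a $Q$, with law $G$, and a plan for $(G,H)$, there are $Q_i\in\mathcal E(H)$ such that $(Q,\frac1k\sum Q_i-Q)$ has the law of $(Z,W)$.*

**Proof.** Pairing $q_H(U)$ with $q_{H'}(U)$ bounds the Hausdorff distance between $\mathcal E(H)$ and $\mathcal E(H')$ by $\|q_H-q_{H'}\|_2$. The bound passes to convex combinations and closed convex hulls, which gives (i).

Density in (ii) follows by conditioning on finite partitions. An independent, uniformly random cyclic shift of $Y_1,\dots,Y_k$ gives each of them law $H$ without changing $W$. Each level set of $Q$ is nonatomic, so the required conditional law of $(Y_1,\dots,Y_k)$ can be realized on it. $\square$

The next bounds hold for every weighting measure in our framework.

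**2.3 Proposition** (lower bounds). *For $t\in(0,1]$ and $\ell\ge0$,*

$$d_k^2\ \ge\ \frac1k\int_0^t(\varphi-k\ell)_+^2-(m_t-\ell)^2,\tag{3}$$

$$(d_k^=)^2\ \ge\ t\,m_t^2-\frac1k\int_0^1\varphi\,(2km_t-\varphi)_+ .\tag{4}$$

**Proof.** Let $B=\{U\le t\}$ and $Q^*=E[\varphi(U)\mid 1_B]$. Then $Q^*\in\mathcal Q(F)$, and $Q^*=m_t$ on $B$. Consider a convex combination $\hat Q=\sum w_iQ_i$ with $Q_i\in\mathcal E(F)$.

The function $g(x)=(x-\ell)_+^2$ is convex and nondecreasing with $g(0)=0$, so it is superadditive on $[0,\infty)$. Using superadditivity, monotonicity and convexity in turn,

$$E[g(\hat Q)1_B]\ \ge\ \sum_iE[g(w_iQ_i)1_B]\ \ge\ \sum_i\int_0^tg(w_i\varphi)\ \ge\ k\int_0^tg(\varphi/k).\tag{5}$$

Put $h=m_t-\ell$. Since $\hat Q-Q^*$ has mean zero,

$$\|\hat Q-Q^*\|_2^2=E[(\hat Q-Q^*+h)^2]-h^2\ \ge\ E[g(\hat Q)1_B]-h^2 .$$

This proves (3). With equal weights, nonnegativity of the $Q_i$ gives

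$$(\hat Q-m_t)^2\ \ge\ m_t^2-k^{-2}\sum_iQ_i(2km_t-Q_i)_+ .$$

Integration over $B$ proves (4). $\square$

## 3 Approximation Through Risk Identifiers

We start with a finite problem of distributing items among bins.

**3.1 Lemma** (exchange). *Let $y_1\le\dots\le y_{kN}$ and $z_1,\dots,z_N$ satisfy*

$$k\sum_{i\in S}z_i\ \ge\ y_1+\dots+y_{k|S|}\qquad\text{for all }S\subset\{1,\dots,N\},$$

*with equality for the full set. The items $y_n$ can be placed in $N$ bins, $k$ to a bin, so that the errors $e_i=(\text{sum in bin }i)-kz_i$ have the following properties.*

(i) *When the errors are sorted, consecutive ones differ by at most $\max_n(y_{n+1}-y_n)$.*

(ii) *Their range is at most the sum of the $N-1$ largest spacings $y_{n+1}-y_n$.*

**Proof.** Choose a placement minimizing $\sum e_i^2$, and number the bins so that $e_1\le\dots\le e_N$. Let $\iota(n)$ be the bin of item $n$. By permuting equal items, we may assume that $\iota$ is nonincreasing along each run of equal values.

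Suppose $e_i<e_{i+1}$, and put $S=\{i+1,\dots,N\}$. The errors sum to zero, so their sum over $S$ is positive. By hypothesis, the bins in $S$ therefore do not hold exactly the first $k|S|$ items. Hence some $n$ has $\iota(n)\le i<\iota(n+1)$. Our convention on equal items gives $x:=y_{n+1}-y_n>0$.

Exchanging these two items changes the sum of squared errors by $2x\,(x-e_{\iota(n+1)}+e_{\iota(n)})$, which must be nonnegative. Thus $[e_i,e_{i+1}]$ lies in $[e_{\iota(n)},e_{\iota(n+1)}]$, an interval of length at most $y_{n+1}-y_n$. This proves (i). At most $N-1$ such intervals, with distinct indices $n$, cover $[e_1,e_N]$, which proves (ii). $\square$

For a compactly supported law $H$, let $\omega_H(\delta)$ be the supremum of the total increase of $q_H$ over finitely many nonoverlapping intervals of total length at most $\delta$.

**3.2 Proposition** (plans with small error). *Let $H$ have compact support and let $G\preceq H$. Some plan has its error confined to an interval of length $\omega_H(1/k)/k$. If $q_H$ is $L$-Lipschitz, some plan has*

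$$W\preceq\frac{L}{k^2}V,\qquad\text{and hence}\qquad|W|\le\frac{L}{2k^2}.$$

**Proof.** Let the $z_i$ be the averages of $q_G$ over $N$ equal cells of $(0,1)$. Let the $y_n$ be the averages of $q_H$ over $kN$ equal cells, of length $h=1/(kN)$. Convex order gives the hypothesis of Lemma 3.1. Moreover,

$$y_{n+1}-y_n=\frac1h\int_0^h\big[q_H(nh+s)-q_H((n-1)h+s)\big]\,ds .$$

Any $N-1$ spacings therefore sum to at most $\omega_H(1/k)$. In the Lipschitz case, each is at most $Lh$.

Choose a bin $i$ uniformly at random, and record $z_i$ and the items in the bin. As $N\to\infty$, a subsequence of these joint laws converges weakly to a plan for $(G,H)$. The errors $W_N=e_i/k$ have range at most $\omega_H(1/k)/k$, and so does their limit.

In the Lipschitz case, Lemma 3.1(i) gives

$$|q_{W_N}(s)-q_{W_N}(t)|\le Lk^{-2}\big(|s-t|+1/N\big).$$

Hence $q_W$ is $Lk^{-2}$-Lipschitz. The function $Lk^{-2}(t-\frac12)-q_W(t)$ is then nondecreasing with integral zero, which implies the asserted convex order. $\square$

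**3.3 Theorem** (mixed superquantiles with bounded profiles).

(i) *If $\varphi$ is bounded, then $d_k^=\le\omega_F(1/k)/(2k)$. Equality holds for the first-order superquantile whenever $\frac1{2k}\le\alpha\le1-\frac1{2k}$.*

(ii) *If $\varphi$ is $L$-Lipschitz, then*

$$d_k\le d_k^=\le\frac{L}{\sqrt{12}\,k^2}.$$

*For every $k$, some weighting measure makes both inequalities equalities.*

**Proof.** A mean-zero variable has $\mathcal L^2$ norm at most half its range, and $E[V^2]=1/12$. The upper bounds thus follow from Propositions 3.2 and 2.2(ii).

For the first-order superquantile, $\omega_F(1/k)=1/(1-\alpha)$, and averages of $k$ tie-free identifiers take values that are multiples of $1/(k(1-\alpha))$. The envelope consists of all $Q$ with mean one and $0\le Q\le1/(1-\alpha)$. Under the condition on $\alpha$, it contains a $Q$ whose values are all odd multiples of $1/(2k(1-\alpha))$. This gives equality in (i).

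For (ii), take $\varphi(\beta)=2k^2(\beta-1+1/k)_+$, the profile of the probability measure $d\lambda=(1-\beta)\,d\varphi$. Here $L=2k^2$, and (3) with $t=1$ and $\ell=0$ gives $d_k^2\ge\frac43-1=L^2/(12k^4)$. $\square$

The profile (1) is unbounded, so Theorem 3.3 does not apply to it. We will show that essentially all of the error can be confined to the levels up to and just beyond $\alpha$, where Proposition 3.2 does apply. The argument works for the following class.

**3.4 Definition** (order of a weighting measure). *Let $\alpha\in[0,1)$, $j\ge2$ and $\Lambda(\beta)=\log\frac{1-\alpha}{1-\beta}$. A weighting measure has order $j$ at level $\alpha$ if it has a density $\rho$ that vanishes on $[0,\alpha)$ and lies between two positive multiples of $\Lambda^{j-2}$ on $(\alpha,1)$.*

Fix such a $\lambda$. Then $\varphi=0$ on $(0,\alpha]$, and $\varphi'(\beta)=\rho(\beta)/(1-\beta)$ almost everywhere. Below, $c$ and $C$ denote positive constants depending only on $\lambda$.

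We first cut off the far tail. With the constant $M$ of Lemma A.4, define $b=b_k\in(\alpha,1)$ by

$$\Lambda(b)^{j-1}=\frac{(1-\alpha)k}{2M}.\tag{6}$$

The law $F_{(0,b)}$ has quantile function $\varphi(b\,\cdot)$. The difference $g=\varphi-\varphi(b\,\cdot)$ satisfies $0\le g\le\varphi$ and

$$\int_0^1 g\le\int_b^1\varphi\le(1-b)^{1/2}\|\varphi\|_2 .$$

Since $\varphi^3$ is integrable and $(\int g^2)^2\le\int g\int g^3$,

$$\Delta_k:=\|\varphi-\varphi(b\,\cdot)\|_2\le C(1-b)^{1/8}\le C\exp\big(-ck^{1/(j-1)}\big).\tag{7}$$

**3.5 Proposition** (localization of the error). *For all large $k$, the following hold for every interval $I_0\subset(0,b)$ and every finitely supported $G\preceq F_{I_0}$.*

(i) *If $\alpha\notin I_0$, some plan for $(G,F_{I_0})$ has $W=0$.*

(ii) *In any case, some plan has $|W|\le Ck^{-j}$.*

(iii) *Suppose $j=2$ and $\alpha>0$. Fix $\delta\in(0,1-\alpha)$, let $L_\delta$ be the Lipschitz constant of $\varphi$ on $(0,\alpha+\delta)$, and put $\kappa=(\alpha+\delta)L_\delta/k^2$. For $k$ beyond a threshold depending only on $\lambda$ and $\delta$, some plan has $|W|\le\kappa/2$, has $W=0$ whenever $Z>\varphi(\alpha+\delta)$, and satisfies*

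$$|I_0|\,E[\psi(W)]\le(\alpha+\delta)\,E[\psi(\kappa V)]\tag{8}$$

*for every convex $\psi\ge0$ with $\psi(0)=0$.*

**Proof.** All the conclusions are preserved by mixing plans. By Lemma A.1, we may therefore assume that $I_0$ is partitioned into intervals $I$ and that $G=\sum_I(|I|/|I_0|)G_I$, where $G_I\preceq F_I$ has at most two atoms $z_i$.

Lemma A.2 splits $F_I$ into laws $H_i$ with means $z_i$, associated with intervals $K_i\subset I$. If $K_i\subset(0,\alpha)$, then $H_i$ is a point mass. Otherwise, by Lemma A.4, $H_i$ is $k$-mixable unless

$$\alpha\in K_i\subset(0,\alpha+M/k).\tag{9}$$

This proves (i). In case (9), the Lipschitz constant of $q_{H_i}$ is at most twice that of $\varphi$ on $K_i$, hence at most $Ck^{2-j}$. Proposition 3.2 then gives (ii).

For (iii), only an interval $I=(s,t)$ containing $\alpha$ needs attention, and there is at most one. Let $z_1$ be the smallest atom of $G_I$. There are three cases.

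First, if $t\le\alpha+\delta$, apply Proposition 3.2 to $(G_I,F_I)$. The quantile function of $F_I$ has Lipschitz constant at most $|I|L_\delta$, so the error on this component is $\preceq\kappa V$.

Second, suppose that $t>\alpha+\delta$, and that either $G_I$ has one atom or $z_1\ge\varphi(\alpha+M/k)$. For large $k$, each $K_i$ then has right endpoint at least $\alpha+M/k$. Lemma A.4 gives zero error.

Third, suppose that $t>\alpha+\delta$, that there are two atoms, and that $z_1<\varphi(\alpha+M/k)$. Let $p$ be the mass of $z_1$ in $G_I$. Slide an interval $J$ of length $p|I|$ across $I$. The mean of $F_J$ starts at or below $z_1$, by convex order, and ends above $z_1$. Choose $J$ where it equals $z_1$. For large $k$, its right endpoint $t_J$ satisfies

$$\Phi(t_J)\le m_{t_J}\le z_1<\varphi(\alpha+M/k)\le\Phi(\alpha+\delta/4).$$

Thus $J\subset(0,\alpha+\delta/4)$, and Proposition 3.2 gives a plan for $F_J$ with $Z=z_1$ and error $\preceq\kappa V$. The remaining law $F_{I\setminus J}$ has mean $z_2$. It is $k$-mixable by Lemma A.4 with $K=I$, because $J$ misses the second quarter of $(\alpha,t)$.

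In each case the error vanishes outside a component of probability at most $(\alpha+\delta)/|I_0|$. On that component, $Z\le\varphi(\alpha+\delta)$ and the conditional error is $\preceq\kappa V$. This proves (iii). $\square$

**3.6 Theorem** (sharp rates and constants for mixed superquantiles). *Let $\lambda$ have order $j$ at a level $\alpha\in(0,1)$.*

(i) *For large $k$, $\ ck^{-j}\le d_k\le d_k^=\le Ck^{-j}$.*

(ii) *Suppose that $j=2$ and that the limit $\rho(\alpha+)$ exists. With $L=\rho(\alpha+)/(1-\alpha)$ and $r=\sqrt{1-\alpha}$,*

$$\lim_{k\to\infty}k^2d_k^==\frac{L\alpha^{3/2}}{\sqrt{12}},\qquad\lim_{k\to\infty}k^2d_k=\frac{L\alpha^{3/2}}{\sqrt{12}}\sqrt{\frac{1+3r}{(1+r)^3}}.$$

**Proof.** The upper bound in (i) follows from Propositions 3.5(ii) and 2.2, together with (7). For the lower bound, use (3) with $\ell=0$ and $t=\alpha+\alpha^2/(2k)$. By the Cauchy–Schwarz inequality, $m_t^2\le\alpha^{-2}(t-\alpha)\int_\alpha^t\varphi^2$. Hence

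$$d_k^2\ \ge\ \frac1{2k}\int_\alpha^{\alpha+\alpha^2/(2k)}\varphi^2.\tag{10}$$

Since $\varphi(\alpha+x)\ge cx^{j-1}$, part (i) follows.

*Lower bounds in (ii).* Put $t=\alpha+\alpha/k$ and $\kappa_0=L\alpha/k^2$. Uniformly for bounded $v\ge0$,

$$\varphi(\alpha+\alpha v/k)=k\kappa_0\,(v+o(1)),\qquad m_t=\kappa_0\big(\tfrac12+o(1)\big).\tag{11}$$

Substitution in (4) gives

$$\liminf_{k\to\infty}\frac{(d_k^=)^2}{\kappa_0^2}\ \ge\ \frac\alpha4-\alpha\int_0^1v(1-v)\,dv=\frac\alpha{12}.$$

Substitution in (3), with $\ell=\kappa_0y$ and $y=r/(1+r)$, gives

$$\liminf_{k\to\infty}\frac{d_k^2}{\kappa_0^2}\ \ge\ \frac{\alpha(1-y)^3}3-\Big(\frac12-y\Big)^2=\frac{\alpha(1+3r)}{12(1+r)^3}.\tag{12}$$

*Upper bound for equal weights.* We prove slightly more, for use in Section 4. Take any finite family of disjoint intervals $I\subset(0,1)$. The scaled intervals $bI$ are disjoint, so at most one contains $\alpha$. Also,

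$$\sum_I|I|\,\|q_{F_I}-q_{F_{bI}}\|_2^2\le\Delta_k^2 .$$

Apply Proposition 3.5(i) and (iii) to the intervals $bI$, with $\psi(w)=w^2$. Proposition 2.2 and Minkowski's inequality give

$$\Big(\sum_I|I|\,d_k^=(F_I)^2\Big)^{1/2}\le\kappa\sqrt{\frac{\alpha+\delta}{12b}}+2\Delta_k .$$

As $\delta$ is arbitrary and $L_\delta\to L$ when $\delta\to0$, we obtain, uniformly over such families,

$$\Big(\sum_I|I|\,d_k^=(F_I)^2\Big)^{1/2}\le\Big(\frac{L\alpha^{3/2}}{\sqrt{12}}+o(1)\Big)k^{-2}.\tag{13}$$

The single interval $(0,1)$ gives the first limit.

*Upper bound for arbitrary weights.* A few extra identifiers of very small weight will be used to raise the most negative errors. Fix $\tau\in(\alpha,1)$, put $\eta=\Phi(\tau)/6$, and take $\delta$ small enough that $\varphi(\alpha+\delta)\le\eta$. Let $Q\in\mathcal Q(F_{(0,b)})$ be finitely valued. Realize the plan of Proposition 3.5(iii), so that $Q+W$ is an average of $k$ elements of $\mathcal E(F_{(0,b)})$.

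Write $Q=q_Q(U)$ and $T=\{U>\tau\}$. On $T$, for large $k$,

$$Q\ \ge\ \frac1\tau\int_0^\tau q_Q\ \ge\ \Phi(b\tau)\ \ge\ 3\eta .$$

In contrast, $Q\le\eta$ wherever $W\ne0$. By continuity, some $h\in[0,\kappa/2]$ satisfies $E[(-h-W)_+]=(1-\tau)h$. Set

$$D=(-h-W)_+-h1_T,\qquad\theta=\kappa/\eta,\qquad Q'=Q+D/\theta .$$

Then $E[D]=0$ and $|D/\theta|\le\eta/2$, and $\theta<1$ for large $k$.

Passing from $Q$ to $Q'$ moves values toward $2\eta$ without crossing it. If $g$ is convex and $\xi$ is a subgradient at $2\eta$, it follows that $g(Q')-g(Q)\le\xi D/\theta$. Hence $Q'\preceq Q$, and $Q'\in\mathcal Q(F_{(0,b)})$.

Let $n=\lceil\sqrt k\rceil$. By part (i), Proposition 2.2(i) and (7), some average $Q'+W'$ of $n$ elements of $\mathcal E(F_{(0,b)})$ has $\|W'\|_2=o(1)$, uniformly in $Q$. The convex combination

$$(1-\theta)(Q+W)+\theta(Q'+W')=Q+(W+D)+\theta(W'-W)$$

uses $k+n$ elements, and its last term has norm $o(k^{-2})$.

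To estimate $W+D$, use the convex function

$$\psi_h(w)=w^2-(-h-w)_+^2=\max\{w,-h\}^2+2h(-h-w)_+ .$$

Since $W=0$ on $T$, the choice of $h$ and (8) give

$$\|W+D\|_2^2=E[\psi_h(W)]-(1-\tau)h^2\le\kappa^2\max_{0\le x\le1/2}\Big\{\frac{\alpha+\delta}b\Big(\frac1{12}-\frac{(\frac12-x)^3}3\Big)-(1-\tau)x^2\Big\}.$$

Together with (7), this bounds $d_{k+n}$. Because $d_k$ is nonincreasing and $n=o(k)$, the same asymptotic bound holds for $d_k$.

Let $k\to\infty$, then $\delta\to0$, and then $\tau\to\alpha$. The expression in braces tends uniformly to

$$\frac\alpha{12}-\frac\alpha3\Big(\frac12-x\Big)^3-(1-\alpha)x^2 .$$

This concave function is maximized at $x=(1-r)/(2(1+r))$, where its value is the right side of (12). The second limit follows. $\square$

We can now specialize to superquantiles.

**3.7 Corollary** (superquantiles of each order). *For fixed $\alpha\in(0,1)$ and $j=1,2,\dots$, both errors for the superquantile of order $j$ have exact order $k^{-j}$. For $j=2$, the limits (2) hold. For $j=2$ and $\alpha=0$,*

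$$\sqrt{2/k}\;e^{-k/2}\le d_k\le d_k^=\le Ce^{-ck}.$$

**Proof.** For $j\ge2$, induction and Fubini's theorem show that the weighting measure has density $\Lambda^{j-2}/((1-\alpha)(j-2)!)$ on $(\alpha,1)$. Theorem 3.6 applies, with $L=(1-\alpha)^{-2}$ when $j=2$. For $j=1$, use Theorem 3.3(i) and inequality (10), whose proof needs only that $\varphi$ vanishes on $(0,\alpha)$.

When $\alpha=0$ and $j=2$, the law $F$ is standard exponential. The lower bound is (3) with $t=\ell=1$. The upper bound follows from Propositions 3.5(i) and 2.2, together with (7). $\square$

## 4 Application to Superquantile Regression

Fix $\alpha\in(0,1)$ and the profile (1). Consider $\nu$ equally weighted observations of a response $Y$ and a vector $X$ of explanatory variables. Expectations and norms in this section refer to the empirical distribution. With $Z_u=Y-\langle u,X\rangle$, superquantile regression [14, 13] minimizes

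$$f(u)=\bar{\bar q}_{Z_u}(\alpha)-E[Z_u].$$

The risk envelope is now the permutahedron whose vertices $a_\pi$ are the permutations of the vector with entries $a_i=\nu\int_{(i-1)/\nu}^{i/\nu}\varphi$. Thus $f$ is the maximum of the *sorting cuts*

$$f_\pi(u)=E[Z_u(a_\pi-1)].$$

The dual method of [13, Section 4.2] produces a sorting cut at every $u$ where distinct observations have distinct residuals, hence everywhere outside finitely many hyperplanes. A method that breaks ties produces one at every $u$.

An *instance* consists of the data, a compact convex set $\mathcal C$ of coefficient vectors, and a minimizer $u^*$ of $f$ on $\mathcal C$. We normalize it by requiring that $Z_u-Z_{u^*}$ have standard deviation at most one for all $u\in\mathcal C$. The number of explanatory variables is unrestricted. The worst gap left by the best $k$ sorting cuts is

$$\Gamma_k(\nu)=\sup_{\text{instances}}\Big\{\min_{u\in\mathcal C}f(u)-\max_{\pi_1,\dots,\pi_k}\ \min_{u\in\mathcal C}\ \max_{i\le k}f_{\pi_i}(u)\Big\}.$$

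**4.1 Theorem** (accuracy of cutting-plane models). *With $A_\alpha$ as in (2),*

$$\lim_{k\to\infty}k^2\limsup_{\nu\to\infty}\Gamma_k(\nu)=A_\alpha .$$

*Moreover, $\liminf_{k\to\infty}k^2\,\Gamma_k(\nu_k)\ge A_\alpha$ whenever $\nu_k/k\to\infty$.*

**Proof.** For the lower bound, let $\nu/k\to\infty$. Choose a set $B$ of $\lceil(\alpha+\alpha/k)\nu\rceil$ observations, and put $t=|B|/\nu$. Let the explanatory variables form an orthonormal basis of the mean-zero functions supported on $B$, and let $\Pi$ be the orthogonal projection onto their span. Take for $\mathcal C$ the unit ball, and let $Y=s(1-1_B)$ with $s>0$.

Let $Q^*$ be the point of the permutahedron that equals $m_t$ on $B$ and is constant off $B$. For all $u$,

$$f(u)\ge E[Z_u(Q^*-1)]=E[Y(Q^*-1)]=f(0).$$

So this is an instance with $u^*=0$. By the minimax theorem, its gap is the minimum of

$$s\,E[(\hat Q-m_t)1_B]+\|\Pi\hat Q\|_2$$

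over convex combinations $\hat Q$ of $k$ vertices. These combinations form a compact set, on which the expectation is nonnegative. As $s\to\infty$, the gap therefore tends to the minimum of $\|\Pi\hat Q\|_2$ subject to that expectation being zero.

Inequality (5) applies with $\ell=0$ and with $\varphi$ replaced by the step function $\varphi_\nu$ having values $a_i$. For the $\hat Q$ just described, it gives

$$\|\Pi\hat Q\|_2^2=E[\hat Q^21_B]-tm_t^2\ \ge\ \frac1k\int_0^t\varphi_\nu^2-tm_t^2 .$$

Here $t=\alpha+(\alpha+o(1))/k$, and $|\varphi_\nu-\varphi|=O(1/\nu)=o(1/k)$ on $(0,t)$. By (11), the right side equals $\alpha\kappa_0^2(\frac13-\frac14+o(1))=(A_\alpha^2+o(1))k^{-4}$. This proves the second assertion, and with it the lower bound in the first.

For the upper bound, take any instance. The minimax theorem supplies a point $Q^*$ of the permutahedron such that $E[Z_u(Q^*-1)]\ge f(u^*)$ on $\mathcal C$. It lies in the face on which $E[Z_{u^*}Q]$ is maximal. For any $\hat Q$ in that face and any $u\in\mathcal C$,

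$$E[Z_u(\hat Q-Q^*)]=E[(Z_u-Z_{u^*})(\hat Q-Q^*)]\ \ge\ -\|\hat Q-Q^*\|_2 .$$

The gap is therefore at most the distance from $Q^*$ to the averages of $k$ vertices of the face.

That face is a product of permutahedra, one for each class of tied residuals. The classes correspond to consecutive blocks of $(a_1,\dots,a_\nu)$, and so to intervals $I$ partitioning $(0,1)$. Vertices can be chosen separately in each block.

Fix $k$ and $\eta>0$, and consider any sequence of instances with $\nu\to\infty$. Whatever vertices are chosen, the blocks shorter than $\eta$ contribute a squared error of at most

$$4\sum_{|I|<\eta}|I|\operatorname{Var}(F_I).$$

This tends to zero with $\eta$, uniformly over partitions, as one sees by approximating $\varphi$ in $\mathcal L^2$ by a uniformly continuous function.

There are at most $1/\eta$ other blocks, and along a subsequence they converge to disjoint intervals $I$. By Lemma A.5, their contribution can be made at most $\sum_I|I|\,d_k^=(F_I)^2+o(1)$. Applying (13) and letting $\eta\to0$ gives $\limsup_\nu\Gamma_k(\nu)\le(A_\alpha+o(1))k^{-2}$. $\square$

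In the worst case, then, a method that certifies accuracy $\varepsilon$ through sorting cuts must generate at least $(1-o(1))\sqrt{A_\alpha/\varepsilon}$ of them, however it selects its trial points or aggregates its cuts. The upper bound asserts only that a certificate of this size exists for large $\nu$, and gives no method for finding it. The lower bound does not cover cuts obtained by averaging over tied residuals of distinct observations, as the formula of [13, Theorem 3.8] does on the exceptional hyperplanes.

## A Appendix

The first lemma is a finite form of the description of extreme mean-preserving contractions in [6, 1].

**A.1 Lemma** (reduction to two atoms). *Let $I_0$ be an interval and let $G\preceq F_{I_0}$ be finitely supported. Then $G$ is a finite mixture of laws $\sum_I(|I|/|I_0|)G_I$, where finitely many intervals $I$ partition $I_0$ and each $G_I\preceq F_I$ has at most two atoms.*

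**Proof.** Rescale so that $I_0=(0,1)$, and let $z_1<\dots<z_N$ be the atoms of $G$. Since $\Phi$ is convex, a probability vector $p$ on these points defines a law $\preceq F$ exactly when

$$\sum_{n\le i}p_nz_n\ \ge\ \Phi\Big(\sum_{n\le i}p_n\Big)\qquad(i=1,\dots,N),$$

with equality for $i=N$. These vectors form a compact convex set, so it suffices to treat an extreme point.

Discard atoms of mass zero, and cut $(0,1)$ at the cumulative masses where equality holds. On each resulting interval, the conditional law satisfies $G_I\preceq F_I$. If $G_I$ had three consecutive atoms, their masses could be perturbed slightly in two opposite directions while preserving their total mass and first moment. Only two strict inequalities would be affected, contradicting extremality. $\square$

**A.2 Lemma** (splitting). *Let $G_I\preceq F_I$ have at most two atoms $z_i$, with masses $p_i$. Then $F_I=\sum p_iH_i$, where $H_i$ has mean $z_i$ and is the image under $\varphi$ of a law on an interval $K_i\subset I$ with density at least $1/(2|K_i|)$.*

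**Proof.** With one atom, take $K_1=I$. Otherwise rescale so that $I=(0,1)$, and let $z_1<z_2$. Only monotonicity of $\varphi$ will be used, so after replacing $\varphi$ by $-\varphi(1-\cdot)$ if necessary, we may assume $p:=p_1\le\frac12$.

Consider the following path of functions with values in $[0,1]$ and integral $p$:

$$w=1_{(0,p-x)}+\tfrac12\,1_{(p-x,p+x)}\quad(0\le x\le p),\qquad\text{then}\qquad w=\frac py\,1_{(0,y)}\quad(2p\le y\le1).$$

Along it, $p^{-1}\int w\varphi$ moves continuously from $\Phi(p)/p\le z_1$ to $\Phi(1)>z_1$. Choose $w$ where it equals $z_1$. Each of $w$ and $1-w$ is supported on an interval, on which its values differ by a factor of at most two. The densities $w/p$ and $(1-w)/(1-p)$ have the required properties. $\square$

We next use the theorem of Mao, Wang and Wang [7]: *for $m\ge3$, a law is that of an average of $m$ random variables, each uniform on an interval $J$, if and only if it lies below the uniform law on $J$ in convex order.* The consequence we need resembles the mixability criterion of [12] for densities bounded below.

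**A.3 Lemma** (a uniform component). *Let $H$ be supported in an interval of length $D$. Suppose that $H$ dominates $\theta$ times the uniform law on an interval $J$ of length $\ell$, where $0<\theta<1$. If $\theta k\ge5D/\ell$, then $H$ is $k$-mixable.*

**Proof.** Let $m=\lfloor\theta k\rfloor\ge4D/\ell\ge4$ and $n=k-m$. Write $H$ as a mixture of the uniform law on $J$, with weight $m/k$, and a law $H'$, with weight $n/k$. Set

$$Y_i=q_{H'}\big((i-1+U)/n\big),\qquad i=1,\dots,n .$$

Their laws average to $H'$. Their sum is nondecreasing in $U$ and, by telescoping, has range at most $D$. The centered sum $S$ therefore satisfies $|S/m|\le\ell/4$.

Consequently $-S/m$ lies below the symmetric law on $\{\pm\ell/4\}$ in convex order, and hence below the uniform law on $[-\ell/2,\ell/2]$. By the quoted theorem, there are $m$ variables, uniform on $J$, whose centered sum has the law of $-S$. Couple them with the $Y_i$ so that this sum equals $-S$. The sum of all $k$ variables is then constant. $\square$

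For an interval $K$ with $K\cap(\alpha,1)=(s,t)$ nonempty, put $x=t-s$, and let $K'=(s+x/4,\,s+x/2)$ be the second quarter of $(s,t)$.

**A.4 Lemma** (mixable pieces). *Let $\lambda$ have order $j$ at level $\alpha$. There is a constant $M$ such that the following holds for large $k$, with $b$ given by (6). Let $K\subset(0,b)$ be an interval with right endpoint $t>\alpha$, and suppose that $\alpha\notin K$ or $t\ge\alpha+M/k$. Then every law $H$ that is supported in the closure of $\varphi(K)$ and satisfies $H\ge\frac12F_K$ on $\varphi(K')$ is $k$-mixable.*

**Proof.** Write $K'=(t',t'')$. We have $1-t''\ge(1-s)/2$, and

$$\Lambda(t'')-\Lambda(t')\le\frac{x}{2(1-s)}\le2\big(\Lambda(t')-\Lambda(s)\big)\le2\Lambda(t').$$

On $K'$, the derivative $\varphi'$ is therefore within constant factors of $\Lambda(t')^{j-2}/(1-s)$. It follows that $\varphi(K')$ has length

$$\ell\ \ge\ c\,x\,\Lambda(t')^{j-2}/(1-s),$$

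and that $H$ dominates $\theta$ times the uniform law on $\varphi(K')$ for some $\theta$ with $cx/|K|\le\theta\le\frac12$.

Put $T=\max\{1,\Lambda(t)\}$. For $0\le y<1$,

$$y\le-\log(1-y)\le2y\max\{1,-\log(1-y)\}.$$

Since $t'-\alpha\ge(t-\alpha)/4$, these inequalities give $\Lambda(t)\le8T\Lambda(t')$. They also give $\Lambda(t)-\Lambda(s)\le2Tx/(1-s)$. Thus $\varphi(K)$ has length

$$D\le C\Lambda(t)^{j-2}\big(\Lambda(t)-\Lambda(s)\big)\le CT^{j-1}\ell .$$

By Lemma A.3, there is a constant $M$, depending only on $\lambda$, such that $H$ is $k$-mixable whenever

$$kx/|K|\ \ge\ MT^{j-1}.\tag{14}$$

Define $b$ with this $M$. For large $k$, (6) gives $MT^{j-1}\le(1-\alpha)k/2$. If $\alpha\notin K$, then $x=|K|$ and (14) holds. If $\alpha\in K$, then $x/|K|\ge t-\alpha$. When $\Lambda(t)\le1$, (14) follows from $t-\alpha\ge M/k$. When $\Lambda(t)>1$, it follows from $t-\alpha\ge(1-\alpha)/2$. $\square$

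The last lemma transfers upper bounds to finite samples. In it, $d_k^=(H)$ is computed on $\Omega=(0,1)$, and a vector in $\mathbb R^\nu$ is identified with a step function on $\nu$ equal cells.

**A.5 Lemma** (passage to permutahedra). *Fix $k$. Along a sequence $\nu\to\infty$, let the nondecreasing vectors $a^\nu\in\mathbb R^\nu$ converge to $q_H$ in $\mathcal L^2$, and let $Q^\nu$ lie in the permutahedron of $a^\nu$. Then the distance from $Q^\nu$ to the averages of $k$ permutations of $a^\nu$ has limit superior at most $d_k^=(H)$.*

**Proof.** We may assume that each $Q^\nu$ is nondecreasing. It suffices to prove the bound along a subsequence of any given subsequence. Since $Q^\nu\preceq a^\nu$, the squares of the $Q^\nu$ are uniformly integrable. By Helly's theorem, a subsequence converges in $\mathcal L^2$ to some $Q\in\mathcal Q(H)$.

Given $\varepsilon>0$, choose $Q_1,\dots,Q_k\in\mathcal E(H)$ whose average is within $d_k^=(H)+\varepsilon$ of $Q$. The vector $Q_i^\nu$ of cell averages of $Q_i$ converges to $Q_i$ in $\mathcal L^2$. Arrange $a^\nu$ in the same order as $Q_i^\nu$. The distance between these two vectors equals the distance between their quantile functions, both of which tend to $q_H$. The resulting permutations of $a^\nu$ thus converge to $Q_i$ for each $i$, and the assertion follows. $\square$
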